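# How Small Can a Learned Uncertainty Set Be? Statistical and Computational Limits for Linear Quantile Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how conservative a robust policy has to be when its uncertainty set is learned from data. Tulabandhula and Rudin proposed protecting against every quantile model with low training loss, so that the best-in-class model is covered whatever the source distribution. We determine the smallest safety margin that gives such coverage for linear models with $d$ features and $n\ge d\log^5 n$ examples.

Coverage is required at a given unit feature vector, for every distribution with $\mathbb E\,xx^T\preceq I$. The margin is measured when the data follow a Gaussian linear model. Up to logarithmic factors, the optimal margin is $n^{-1/2}+(d/n)^{3/4}$. A set of good models attains $(d/n)^{1/2}$ by linear programming. If continuous learning with errors is hard and $n$ is polynomial in $d$, no polynomial-time method improves on this by any power of $d$.

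Both lower bounds already hold for Gaussian features and exactly linear conditional quantiles. We also find both rates when coverage is required only for well-conditioned sub-Gaussian problems with a Hölder conditional density. In the Lipschitz case, the minimax rate for one quantile regression coefficient is $n^{-1/2}+d/n$, up to logarithmic factors.

## 1. Introduction

A decision maker who learns a predictive model from data has to allow for the model being wrong. Many models fit the data about equally well, and any of them might be the one that would be chosen with unlimited data. Tulabandhula and Rudin (2014) proposed making the decision robust to all of these "good" models. Their approach needs no parametric assumption about the data. Is all of that protection necessary when only a few predictions enter the decision? If it is not, can a smaller uncertainty set be computed?

A stocking problem shows what is at stake. Tomorrow's features are $\tilde x\in\mathbb R^d$, and we want a stock level $\pi$ that meets demand with probability $\tau$. If we knew the best linear model $\beta^*$ for the $\tau$-quantile of demand, we would order $\tilde x^T\beta^*$. Instead we learn a set $\mathcal U$ from $n$ past examples and solve
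$$\min_\pi\ \pi\quad\text{s.t.}\quad \pi\ge u\ \text{ for all }u\in\mathcal U .$$
The *margin* $\pi-\tilde x^T\beta^*$ is what we pay for not knowing the distribution. For $\|\tilde x\|=1$, the options are as follows.

- **Assuming normality.** A classical confidence interval has margin of order $n^{-1/2}$. Its guarantee depends on the Gaussian model being correct.
- **Using all good models.** The original proposal admits models whose training loss is within a Rademacher term of the minimum. That term is typically of order $\sqrt{d/n}$, which leads to a margin of order $(d/n)^{1/4}$. A tighter set, still computable by linear programming, gives $(d/n)^{1/2}$ on regular distributions (Theorem 4.1).
- **Using only nearly stationary models.** We can also test the first-order optimality condition in the directions that matter for the decision. This gives $n^{-1/2}+(d/n)^{3/4}\log n$ on sufficiently smooth distributions (Theorem 5.1), but involves a nonconvex search.

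The sets of Theorems 4.1 and 5.1 cover $\beta^*$ for every distribution with $\mathbb E\,xx^T\preceq I$. Our main results show that each is essentially the best of its kind when $d\le n/\log^5 n$.

**(a)** No method with this guarantee improves on $n^{-1/2}+(d/n)^{3/4}$ by more than logarithmic factors, even when the data are in fact Gaussian (Theorem 7.1).

**(b)** Under a standard lattice-based hardness assumption, and for $n$ polynomial in $d$, no polynomial-time method with this guarantee improves on $(d/n)^{1/2}$ by a power of $d$ (Theorem 7.2).

Protecting against all good models is thus statistically wasteful but, under that assumption, computationally optimal. Quantile regression is a linear program, yet an efficient method must allow nearly as much error for one prediction as for the whole coefficient vector.

Section 2 reviews related work and Section 3 sets up the problem. Sections 4–6 give three constructions, and Section 7 gives the lower bounds. Proofs are in Section 8, and Section 9 concludes.

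## 2. Background Literature

Goldfarb and Iyengar (2003) build uncertainty sets from regression under normality. Sets of good models were brought to robust optimization by Tulabandhula and Rudin (2014), and appear later in Fisher, Rudin and Dominici (2019) and Bonasera and Pisinger (2026). Takatsu and Kuchibhotla (2025) obtain confidence sets for risk minimizers by comparing held-out losses with those of a pilot estimate. Our first construction is a variant of theirs, adjusted so that it reduces to linear programs.

The closest statistical work concerns quantile regression in growing dimension. The exponent $3/4$ goes back to Bahadur (1966). Expansions of his type give asymptotic normality of a coefficient when $d^3\ll n$, up to logarithms (Welsh, 1989; He and Shao, 2000; Pan and Zhou, 2021). For Lipschitz densities, smoothing relaxes this to $d^{8/3}\ll n$ (He, Pan, Tan and Zhou, 2023). These are sufficient conditions for particular estimators. We show that $d\approx n^{1/3}$ is a barrier for every distribution-free method, and that the barrier for Lipschitz densities is $d\approx n^{1/2}$. We know of no earlier lower bounds of this kind.

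Our second construction inverts moment conditions, as Chernozhukov, Hansen and Jansson (2009) do for correctly specified models. The third uses the kernel estimate of Powell (1991) and repeated sample splitting in the spirit of Newey and Robins (2018).

Low (1997) showed how validity over a large class can force long intervals at a benign distribution. The hardness assumption is due to Bruna, Regev, Song and Tang (2021), and is related to the hidden-direction distributions of Diakonikolas, Kane and Stewart (2017). It has been applied to problems where fitting the model is itself hard (e.g., Tiegel, 2023). Our reduction borrows covariance completion from Peikert (2010) and the sum-and-difference device for Gaussians from Brennan, Bresler and Huleihel (2018). The second moment calculation follows Ingster and Suslina (2003).

## 3. Formulation

Fix $\tau\in(0,1)$. Let $\ell(t)=t(\tau-\mathbf 1[t<0])$ be the pinball loss. For a distribution $P$ of $(x,y)\in\mathbb R^d\times\mathbb R$ and an i.i.d. sample $S=\{(x^i,y^i)\}_{i=1}^n$, put
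$$l_P(\beta)=\mathbb E[\ell(y-\beta^Tx)-\ell(y)],\qquad l_S(\beta)=\frac1n\sum_{i}\ell(y^i-\beta^Tx^i).$$
A *best-in-class model* $\beta^*$ is a minimizer of $l_P$ over $\mathbb R^d$. The true conditional quantile need not be linear.

Let $\Psi(t)$ be $\{-\tau\}$ for $t>0$, $\{1-\tau\}$ for $t<0$, and $[-\tau,1-\tau]$ for $t=0$. The subgradients of $l_S$ at $\beta$ are the vectors $\frac1n\sum_i\psi_ix^i$ with $\psi_i\in\Psi(y^i-\beta^Tx^i)$. One of them is
$$g_S(\beta)=\frac1n\sum_i\big(\mathbf 1[y^i\le\beta^Tx^i]-\tau\big)x^i .$$

**Uncertainty sets.** Given fixed feature vectors $\tilde x^1,\dots,\tilde x^m$, we proceed in two steps.

**Step 1:** Learn a set of models $\mathcal B$, and let
$$\mathcal U=\prod_{j=1}^m\Big[\inf_{\beta\in\mathcal B}\beta^T\tilde x^j,\ \sup_{\beta\in\mathcal B}\beta^T\tilde x^j\Big].$$

**Step 2:** Choose a policy that is feasible for every $u\in\mathcal U$.

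If $\beta^*\in\mathcal B$, the policy is feasible for the best-in-class predictions, whatever the decision problem. Tulabandhula and Rudin then combine two quantile levels and add an allowance for approximation error. We study the part of the set that is due to learning.

**Distributions.** Let $\mathcal P_0$ consist of all $P$ that have a best-in-class model and satisfy $\mathbb E\,xx^T\preceq I$. The second condition only fixes the scale of the features.

Write $\varphi$ and $\Phi$ for the standard normal density and distribution function, and $z=\Phi^{-1}(\tau)$. Fix $K\ge2/\varphi(z)$. For $\gamma\in(0,1]$, the *regular* class $\mathcal P_\gamma$ consists of those $P\in\mathcal P_0$ such that:

1. $\mathbb E\exp((u^Tx)^2/K^2)\le2$ for every unit vector $u$;
2. $y$ has a conditional density with $p(y|x)\le K$ and $|p(y|x)-p(y'|x)|\le K|y-y'|^\gamma$;
3. $H:=\mathbb E[p(x^T\beta^*|x)\,xx^T]\succeq I/K$.

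Each of these classes contains the *Gaussian linear model* $N_\beta$, in which $x\sim N(0,I_d)$ and $y=\beta^Tx+\xi-z$ for an independent $\xi\sim N(0,1)$.

**Conventions.** Throughout,
$$r=\sqrt{d/n}.$$
Unmarked norms are Euclidean or operator norms. The letter $C$ denotes constants depending only on $\tau$, $K$, $\gamma$ and the failure probabilities $\alpha,\varepsilon\in(0,1)$. All statements about $\mathcal P_\gamma$ with $\gamma>0$ assume $d\le n/\log^5n$ and $n\ge C$.

The constructions use up to four independent samples $S_1,\dots,S_4$ of size $n$, which affects only constants. The pilot $\hat\beta$ minimizes $l_{S_1}$.

## 4. Robustness guarantee using a set of good models

We call a model good if its held-out loss is not much larger than that of the pilot:
$$\mathcal B^{\rm good}=\Big\{\beta:\ l_{S_2}(\beta)\le l_{S_2}(\hat\beta)+\alpha^{-1/2}\,r\,\|\beta-\hat\beta\|_\infty\Big\}.$$

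**Theorem 4.1.**

1. *For all $n$ and $d$, every $P\in\mathcal P_0$ and every best-in-class $\beta^*$, we have $\beta^*\in\mathcal B^{\rm good}$ with probability at least $1-\alpha$.*
2. *Each endpoint of $\mathcal U$ can be computed by $2d$ linear programs.*
3. *If $P\in\mathcal P_\gamma$ with $\gamma>0$, then with probability at least $1-\varepsilon$, every $\beta\in\mathcal B^{\rm good}$ satisfies $\|\beta-\beta^*\|\le Cr$.*

## 5. Robustness guarantee using nearly stationary models

A low loss controls all directions equally. To do better in the $m$ directions that matter, we test whether the gradient vanishes along them.

Let $\hat H$ be a symmetric matrix minimizing
$$M\mapsto\sup_{\|\Delta\|\le r}\big\|g_{S_1}(\hat\beta+\Delta)-g_{S_1}(\hat\beta)-M\Delta\big\| .$$
Let $v_j$ be the unit vector along $\hat H^{-1}\tilde x^j$, or any fixed unit vector if this is undefined. Put $\Lambda=\log(4m/\alpha)$, and let $w_j(x)$ be $v_j^Tx$ clipped to $[-\sqrt{n/\Lambda},\sqrt{n/\Lambda}]$.

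Define $\mathcal B^{\rm stat}$ as the set of $\beta$ for which there are $\psi_i\in\Psi(y^i-\beta^Tx^i)$, one for each example of $S_2$, such that
$$\Big\|\frac1n\sum_i\psi_ix^i\Big\|\le\sqrt{\frac2\alpha}\;r\qquad\text{and}\qquad\max_{j\le m}\Big|\frac1n\sum_i\psi_iw_j(x^i)\Big|\le4\sqrt{\frac\Lambda n}.\tag{1}$$

**Theorem 5.1.**

1. *For all $n$, $d$ and $m$, every $P\in\mathcal P_0$ and every best-in-class $\beta^*$, we have $\beta^*\in\mathcal B^{\rm stat}$ with probability at least $1-\alpha$.*
2. *If $P\in\mathcal P_\gamma$ with $\gamma\ge1/2$, then for each $j$, with probability at least $1-\varepsilon$, every $\beta\in\mathcal B^{\rm stat}$ satisfies*
$$|(\beta-\beta^*)^T\tilde x^j|\le C\|\tilde x^j\|\Big(\sqrt{\frac{\log 2m}{n}}+r^{3/2}\log n\Big).$$

Smoothness is used only to bound the size of the set. Coverage does not depend on it.

## 6. Robustness guarantee using known smoothness

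A decision maker may be willing to assume that $P\in\mathcal P_\gamma$. For $a=2,3$, let
$$\hat H_a=\frac1{2rn}\sum_{(x,y)\in S_a}\mathbf 1\big[|y-\hat\beta^Tx|\le r\big]\,xx^T .$$
Define the corrected model
$$\check\beta=\hat\beta-\big(2\hat H_2^{-1}-\hat H_2^{-1}\hat H_3\hat H_2^{-1}\big)\,g_{S_4}(\hat\beta),$$
with $\check\beta=\hat\beta$ if $\hat H_2$ is singular. It can be computed in polynomial time.

**Theorem 6.1.** *Let $P\in\mathcal P_\gamma$ with $\gamma\in(0,1]$. For each fixed $\tilde x$, with probability at least $1-\alpha$,*
$$|(\check\beta-\beta^*)^T\tilde x|\le C\|\tilde x\|\big(n^{-1/2}+r^{1+\gamma}\big).$$

An interval of this radius around $\check\beta^T\tilde x$ is therefore a valid uncertainty set over $\mathcal P_\gamma$.

## 7. Limits on any robustness guarantee

The lower bounds concern the stocking problem of Section 1. They apply to all randomized policies, whether or not these come from an uncertainty set. By rotating the features and rescaling the policy, we may take $\tilde x$ to be the first coordinate vector, so that the target is $\beta_1^*$.

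We need robustness only over a small class. For $\gamma\in[0,1]$, let $\mathcal Q_\gamma$ consist of the distributions such that $x\sim N(0,I_d)$ and, for some $\beta$ and every $x$:

- the conditional $\tau$-quantile of $y$ is exactly $\beta^Tx$, and $p(\beta^Tx|x)\ge\varphi(z)/2$;
- $p(\cdot|x)$ lies between $1/2$ and $3/2$ times a normal density of variance one;
- $|p(y|x)-p(y'|x)|\le|y-y'|^\gamma$ for $y\ne y'$, which is no restriction when $\gamma=0$.

For these distributions $\beta^*=\beta$, and $N_\beta\in\mathcal Q_\gamma\subseteq\mathcal P_\gamma$. A policy $\pi$ computed from $n$ examples is *$\alpha$-robust over $\mathcal Q_\gamma$* if $\pi\ge\beta_1^*$ with probability at least $1-\alpha$ under every member of $\mathcal Q_\gamma$.

Let $d\ge 2$. Let $M_0$ be the law of $n$ examples from $N_{(0,\eta)}$, where $\eta\sim N(0,I_{d-1}/(8n))$ is drawn once. Under $M_0$ the target is zero, so the margin is $\pi$ itself. A lower bound under $M_0$ holds in particular under at least one Gaussian linear model.

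**Theorem 7.1.** *Fix $\gamma\in[0,1]$, and let $\pi$ be $\alpha$-robust over $\mathcal Q_\gamma$.*

1. *For every $t>0$, $M_0(\pi\ge t/\sqrt n)\ge1-\alpha-t/2$.*
2. *If $d\to\infty$ with $d\le n/\log^5n$, then*
$$M_0\Big(\pi\ge\frac{r^{\max\{3/2,\,1+\gamma\}}}{\log^2n}\Big)\ge1-\alpha-o(1).$$

For efficient policies we use the hardness of continuous learning with errors (CLWE). Draw $w$ uniformly from the unit sphere of $\mathbb R^p$. A *planted* sample is a pair $(V,\phi)$ with $V\sim N(0,I_p)$ and
$$\phi=\sqrt{8\pi p}\;w^TV+Z\pmod{2\pi},\qquad Z\sim N(0,1),$$
where all samples share the same $w$. In a *null* sample, $\phi$ is uniform and independent of $V$. (In such formulas $\pi$ is the usual constant.)

**Assumption H.** Every polynomial-time algorithm, allowed polynomial advice and polynomially many samples, distinguishes planted from null samples with advantage tending to zero as $p\to\infty$.

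This is CLWE with frequency $2\sqrt p$ and noise $(2\pi)^{-1/2}$ in the normalization of Bruna et al. (2021). They show that an efficient algorithm for it would give efficient quantum algorithms for approximating worst-case lattice problems within polynomial factors. As is usual for this problem, we describe computations on exact real numbers.

**Theorem 7.2.** *Suppose Assumption H holds. Fix $\gamma\in[0,1]$ and $\nu\in(0,1)$. Let $d\to\infty$, with $d\le n/\log^5n$ and $n$ bounded by a polynomial in $d$. Every polynomial-time policy $\pi$ that is $\alpha$-robust over $\mathcal Q_\gamma$ satisfies*
$$M_0\big(\pi\ge d^{-\nu}r^{1+\gamma}\big)\ge1-\alpha-o(1).$$

### 7.1 Insights and Comparison of Main Results

Under the conditions of the theorems, the optimal margin at the Gaussian linear model, for one unit feature vector, is as follows. The middle column is tight up to logarithmic factors. The last column is tight up to $d^{\nu}$ for every $\nu>0$, under Assumption H.

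| Coverage required over | Any method | Polynomial time |
|---|---|---|
| $\mathcal P_0$ | $n^{-1/2}+(d/n)^{3/4}$ | $(d/n)^{1/2}$ |
| $\mathcal P_\gamma$, $0<\gamma<1/2$ | $n^{-1/2}+(d/n)^{3/4}$ | $n^{-1/2}+(d/n)^{(1+\gamma)/2}$ |
| $\mathcal P_\gamma$, $1/2\le\gamma\le1$ | $n^{-1/2}+(d/n)^{(1+\gamma)/2}$ | the same |

A typical feature vector has norm about $\sqrt d$. At such a vector, a margin of constant size needs about $d$ examples if normality is assumed. Over $\mathcal P_0$ it needs about $d^{5/3}$ examples, and about $d^2$ for an efficient method.

The lower bounds also apply to estimation. Suppose an estimator has error below $\delta/2$ with probability at least $2/3$ throughout $\mathcal Q_\gamma$. Adding $\delta/2$ gives a $\frac13$-robust policy with $M_0(\pi\ge\delta)\le1/3$. Theorems 6.1 and 7.1 therefore identify the minimax rate for one coefficient over $\mathcal P_\gamma$, $\gamma\in[1/2,1]$, up to a factor $\log^2n$.

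The exponents have an informal explanation. A fitted hyperplane misses the true one by about $r$, so its residuals blur any ripple in the noise density whose wavelength is below $r$. A ripple of relative height $a$ moves the quantile by about $ar$. If it is confined to a strip of width $r$, it carries information $na^2r$. It can hide among the exponentially many plausible hyperplanes while $na^2r\lesssim d$, which permits a shift of $r^{3/2}$. A taller ripple can be found by exhaustive search, but detecting it efficiently would solve CLWE.

## 8. Proofs

The three upper bounds share an expansion of Bahadur type.

**Lemma 8.1.** *Let $P\in\mathcal P_\gamma$ with $\gamma>0$. Constants may also depend on $A$ and $B$ below.*

*(a) For every $A\ge1$, the following hold with probability at least $1-\varepsilon$. First, $\|g_S(\beta^*)\|\le\sqrt{2/\varepsilon}\,r$. Second, whenever $\|\beta-\beta^*\|\le Ar$ and $g\in\partial l_S(\beta)$,*
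$$\|g-g_S(\beta^*)-H(\beta-\beta^*)\|\le C\big(r^{3/2}\log n+r^{1+\gamma}\big).$$

*(b) For every $B\ge1$ there is a constant $A$ such that, with probability at least $1-\varepsilon$,*
$$l_S(\beta)-l_S(\beta^*)\ge Br\|\beta-\beta^*\|\quad\text{whenever }\|\beta-\beta^*\|\ge Ar .$$

*Proof.* (a) Let $\bar g=\mathbb Eg_S=\nabla l_P$. Since $\bar g(\beta^*)=0$, we have $\mathbb E\|g_S(\beta^*)\|^2\le r^2$. The first claim thus fails with probability at most $\varepsilon/2$. The Hölder and moment conditions give
$$\|\bar g(\beta^*+\Delta)-H\Delta\|\le\sup_{\|u\|=1}K\,\mathbb E\big[|u^Tx|\,|\Delta^Tx|^{1+\gamma}\big]\le C\|\Delta\|^{1+\gamma}.\tag{2}$$

For a unit vector $u$ and $J\subseteq\{1,\dots,n\}$, we have $\mathbb E\exp\big(\sum_{i\in J}(u^Tx^i)^2/K^2\big)\le2^{|J|}$. Take a union bound over a $\frac14$-net of the sphere with $9^d$ points, and over the at most $n^{q}$ sets of each size $q\ge1$. With probability at least $1-Cn^{-2}$,
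$$\Big\|\sum_{i\in J}x^i(x^i)^T\Big\|\le C(d+|J|\log n)\quad\text{for all }J.\tag{3}$$

Let $J_\beta$ be the set of $i$ at which $\mathbf 1[y^i\le\beta^Tx^i]$ differs from its value at $\beta^*$. These events form a class of VC dimension at most $d$, and each has probability at most $KAr$ when $\|\beta-\beta^*\|\le Ar$. By the relative VC inequality (Boucheron, Bousquet and Lugosi, 2005, Theorem 5.1), with probability at least $1-n^{-2}$, all such $\beta$ satisfy
$$|J_\beta|\le2nKAr+Cd\log n\le Cnr .$$

Put $\Gamma=\max_\beta\|\sum_{i\in J_\beta}x^i(x^i)^T\|$, with $\beta$ in this ball. On the two events above, $\Gamma\le Cnr\log n$. Also $\mathbb E\Gamma\le nd\le n^2$. Applying Cauchy–Schwarz off those events gives $\mathbb E\sqrt\Gamma\le C\sqrt{nr\log n}$.

Now symmetrize with random signs $\epsilon_i$. Given the data, there are at most $(n+1)^d$ sets $J_\beta$, and the norm can be bounded using a $\frac12$-net with $5^d$ points. The maximal inequality for finitely many sub-Gaussian variables gives
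$$\mathbb E\sup_\beta\|g_S(\beta)-g_S(\beta^*)-\bar g(\beta)\|\le\frac2n\,\mathbb E\sup_\beta\Big\|\sum_{i\in J_\beta}\epsilon_ix^i\Big\|\le\frac{C\sqrt{d\log n}}n\,\mathbb E\sqrt\Gamma\le Cr^{3/2}\log n .$$

Since $y$ has a conditional density, almost surely no hyperplane $y=\beta^Tx$ contains more than $d$ examples. By (3), every subgradient at $\beta$ is then within $Cr^2\sqrt{\log n}$ of $g_S(\beta)$. Markov's inequality and (2) complete part (a).

(b) As $r\le\log^{-5/2}n$, the error in (a) is at most $r$ for large $n$. Integrating subgradients along a segment shows that, when $\|\beta-\beta^*\|=Ar$,
$$l_S(\beta)-l_S(\beta^*)\ge\Big(\frac A{2K}-\sqrt{2/\varepsilon}-1\Big)r\|\beta-\beta^*\| .$$
Choose $A$ so that the bracket equals $B$. Convexity extends the inequality outside the ball. ∎

In particular, $\|\hat\beta-\beta^*\|\le Cr$ with probability as close to one as we like. Below we intersect a bounded number of such events without further comment.

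### 8.1 Proof of Theorem 4.1

(1) Condition on $S_1$. The variable $\ell(y-x^T\beta^*)-\ell(y-x^T\hat\beta)$ has nonpositive mean. Its second moment is at most $\|\beta^*-\hat\beta\|^2\le d\|\beta^*-\hat\beta\|_\infty^2$. Apply Chebyshev's inequality to its average over $S_2$.

(2) The norm $\|\beta-\hat\beta\|_\infty$ is a maximum of $2d$ affine functions. Hence $\mathcal B^{\rm good}$ is a union of $2d$ sets, each described by linear inequalities with $n$ auxiliary variables.

(3) Lemma 8.1(a) gives $l_{S_2}(\hat\beta)-l_{S_2}(\beta^*)\le Cr^2$. Every $\beta\in\mathcal B^{\rm good}$ thus has
$$l_{S_2}(\beta)-l_{S_2}(\beta^*)\le Cr^2+\alpha^{-1/2}r\|\beta-\beta^*\| .$$
Lemma 8.1(b) with $B=\alpha^{-1/2}+1$ now gives $\|\beta-\beta^*\|\le Cr$. ∎

### 8.2 Proof of Theorem 5.1

(1) Consider the vectors $\mathbb E[\psi x]$, as $\psi$ ranges over measurable selections of $\Psi(y-x^T\beta^*)$. They form a convex set, which is compact by weak compactness in $L^2(P)$. Its support function is the directional derivative of $l_P$ at $\beta^*$, which is nonnegative. So some selection $\psi^*$ has $\mathbb E[\psi^*x]=0$.

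Condition on $S_1$ and use $\psi_i=\psi^*(x^i,y^i)$ in (1). By Markov's inequality, the first condition fails with probability at most $\alpha/2$.

For the second, clipping at level $b=\sqrt{n/\Lambda}$ gives $|\mathbb E\psi^*w_j|\le\mathbb E(v_j^Tx)^2/b\le\sqrt{\Lambda/n}$. The variable $\psi^*w_j$ has variance at most one and is bounded by $b$. By Bernstein's inequality, its average is within $(\sqrt2+4/3)\sqrt{\Lambda/n}$ of its mean, except with probability $2e^{-\Lambda}=\alpha/(2m)$. A union bound over $j$ finishes the proof.

(2) Let $\beta\in\mathcal B^{\rm stat}$, with subgradient $g=\frac1n\sum_i\psi_ix^i$ as in (1). Convexity gives $l_{S_2}(\beta)-l_{S_2}(\beta^*)\le\|g\|\,\|\beta-\beta^*\|$. By Lemma 8.1(b), $\|\beta-\beta^*\|\le Cr$. This proves the claim if $\Lambda\ge d$.

Otherwise $b^2\ge\log^5n$. Except with probability $2ne^{-b^2/K^2}$, no value $v_j^Tx^i$ is clipped, and so $|v_j^Tg|\le4\sqrt{\Lambda/n}$. Chebyshev's inequality gives $|v_j^Tg_{S_2}(\beta^*)|\le C/\sqrt n$.

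By Lemma 8.1(a) for $S_1$, the objective defining $\hat H$ is at most $Cr^{3/2}\log n$ at $M=H$. Hence $\|\hat H-H\|\le Cr^{1/2}\log n$, and $\|\hat H^{-1}\|\le2K$ for large $n$. Lemma 8.1(a) for $S_2$ now yields
$$|v_j^T\hat H(\beta-\beta^*)|\le|v_j^T(g-g_{S_2}(\beta^*))|+Cr^{3/2}\log n\le C\big(\sqrt{\Lambda/n}+r^{3/2}\log n\big).$$
The claim follows because $\tilde x^j=\|\hat H^{-1}\tilde x^j\|\,\hat Hv_j$. ∎

### 8.3 Proof of Theorem 6.1

Take $\|\tilde x\|=1$. Condition on $S_1$, with $\Delta=\hat\beta-\beta^*$ of norm at most $Cr$. Write $\bar H=\mathbb E\hat H_a$ and $\bar g=\bar g(\hat\beta)$. The Hölder condition and (2) give
$$\|\bar H-H\|\le Cr^\gamma,\qquad\|\bar g-\bar H\Delta\|\le Cr^{1+\gamma}.$$

Given $x$, the indicator in $\hat H_a$ equals one with probability at most $2Kr$. For a unit vector $u$ and an integer $q\ge2$, the $q$-th moment of $(2r)^{-1}\mathbf 1[\cdot](u^Tx)^2$ is therefore at most $q!\,C^qr^{1-q}$. Bernstein's inequality and a $\frac14$-net give
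$$\|\hat H_a-\bar H\|\le C\Big(\sqrt{\frac d{nr}}+\frac d{nr}\Big)\le C\sqrt r .$$

Put $E=\hat H_2^{-1}$, $M=2E-E\hat H_3E$ and $\bar M=2E-E\bar HE$. All three have norm at most $C$, and
$$\tilde x^T(\check\beta-\beta^*)=\tilde x^T(\Delta-\bar M\bar g)+\tilde x^TE(\hat H_3-\bar H)E\bar g-\tilde x^TM\big(g_{S_4}(\hat\beta)-\bar g\big).$$

The matrix $I-\bar M\bar H=(I-E\bar H)^2$ has norm at most $Cr$, so the first term is at most $Cr^{1+\gamma}$ in absolute value. Given $S_2$, the second term has mean zero and variance at most $C\|\bar g\|^2/(nr)\le C/n$. Given $S_2$ and $S_3$, the third has mean zero and variance at most $C/n$. Chebyshev's inequality completes the proof. ∎

### 8.4 A reduction shared by the lower bounds

Write $x=(T,W)$, with $T\in\mathbb R$ and $W\in\mathbb R^k$, $k=d-1$. Put $\sigma^2=1/(16n)$. Limits are taken as $d\to\infty$ with $d\le n/\log^5n$.

Let $G$ be a smooth function with period $L\le1/\sqrt{\log n}$ and mean zero. Suppose that $\omega\in[1,n]$ and $\delta>0$ satisfy
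$$G(z)=1,\quad|G|\le1,\quad|G'|\le\omega,\quad|G''|\le\omega^2,\quad\delta\omega^{1+\gamma}\sqrt{\log n}\to0 .\tag{4}$$

For a function $c$, define two laws for $n$ triples $(T_i,W_i,\theta_i)$, where $(T_i,W_i)\sim N(0,I_d)$ and $\theta_i\in\mathbb R/L\mathbb Z$.

- Under $\Pi_0$, the triples are independent, and $\theta_i$ is uniform and independent of $(T_i,W_i)$.
- Under $\Pi_1$, we first draw a secret $s\sim N(0,\sigma^2I_k)$. Given $s$, the triples are independent, and $\theta_i$ has conditional density $1+c(T_i)G'(\theta+s^TW_i)$ relative to the uniform law.

**Lemma 8.2.** *Under (4), there is a function $c$ with $|c(T)|\le C\delta\min\{|T|,2\sqrt{\log n}\}$, and a randomized map $\mathcal T$, with the following properties.*

1. *$\mathcal T$ sends $\Pi_0$ to within $o(1)$ of $M_0$ in total variation.*
2. *$\mathcal T$ sends $\Pi_1$ to within $o(1)$ of a mixture of laws $Q^n$, where each $Q\in\mathcal Q_\gamma$ has $\beta_1^*=\delta$.*

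*Proof.* Let $\varphi_v$ be the $N(0,v)$ density, and put $Z_v(t)=L\sum_{j\in\mathbb Z}\varphi_v(t+jL)$. For $v\ge1/2$ and large $n$, Poisson summation gives
$$|Z_v(t)-1|\le2\sum_{j\ge1}e^{-2\pi^2vj^2/L^2}\le n^{-9}.\tag{5}$$

*The alternatives.* Let $\mu=\int G'\varphi=L^{-1}\int_0^LG'Z_1$. By (5), $|\mu|\le n^{-8}$. Define
$$D(y)=\int_{-\infty}^y(G'-\mu)\varphi .$$
The function $G$ has an antiderivative bounded by $L$. Two integrations by parts show that $D(y)=G(y)\varphi(y)+o(1)$, uniformly in $y$.

Let $R=2\sqrt{\log n}$. By (4), $D(z+\delta T)=\varphi(z)+o(1)$ uniformly over $|T|\le R$. For such $T$, set
$$c(T)=\frac{\tau-\Phi(z+\delta T)}{D(z+\delta T)},\qquad q_T=\big(1+c(T)(G'-\mu)\big)\varphi .$$
For $|T|>R$, set $c(T)=0$ and $q_T=\varphi(\cdot-\delta T)$. The stated bound on $c$ follows.

For $|T|\le R$, we have $q_T/\varphi=1+o(1)$ uniformly, and the distribution function of $q_T$ is $\Phi+c(T)D$. So for every $T$, $q_T$ is a probability density whose $\tau$-quantile is exactly $z+\delta T$.

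For $|T|\le R$, the function $q_T-\varphi$ is bounded by $C\delta R\omega$ and its derivative by $C\delta R\omega^2$. Its $\gamma$-Hölder constant is thus at most $C\delta R\omega^{1+\gamma}=o(1)$. That of $\varphi$ is at most $1/2$.

Let $Q_\eta$ be the law with $x\sim N(0,I_d)$ and $y=\eta^TW+\xi-z$, where $\xi\sim q_T$ given $x$. We have shown that $Q_\eta\in\mathcal Q_\gamma$ for large $n$, with $\beta^*=(\delta,\eta)$.

*The map.* Let $\mathbf W$ be the $n\times k$ matrix with rows $W_i$. With probability $1-o(1)$ we have $\|\mathbf W\|^2\le4n$. Otherwise the output is arbitrary. On this event, $\mathcal T$ does the following.

1. Draw, independently, $s'\sim N(0,\sigma^2I_k)$ and $b\sim N(0,\tfrac12I_n-2\sigma^2\mathbf W\mathbf W^T)$.
2. Independently for each $i$, draw $t_i$ from the coset $\theta_i+L\mathbb Z$, with probabilities proportional to $\varphi_{1/2}(t-b_i-s'^TW_i)$.
3. Output $x^i=(T_i,W_i)$ and $y^i=t_i+s'^TW_i-z$.

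*The output law.* Under $\Pi_1$, define for the analysis
$$\eta=s'-s,\qquad h=b+\mathbf W(s'+s),\qquad\xi_i=t_i+s^TW_i .$$
Then $y^i=\eta^TW_i+\xi_i-z$.

Condition on the features, which are independent of $s$. The vectors $s'-s$ and $s'+s$ are independent, each with law $N(0,2\sigma^2I_k)$. Hence $h\sim N(0,I_n/2)$ is independent of $\eta$, and $\eta$ has the prior used in $M_0$.

Condition further on $s$, $s'$ and $b$. Combining the density of $\theta_i$ with step 2 shows that the $\xi_i$ are independent, with Lebesgue densities
$$\big(1+c(T_i)G'(\xi)\big)\,\frac{\varphi_{1/2}(\xi-h_i)}{Z_{1/2}(\xi-h_i)} .$$
This depends on $(s,s',b)$ only through $h_i$. Average over $h$, using (5) and $\varphi_{1/2}*\varphi_{1/2}=\varphi$. Given the features and $\eta$, the $\xi_i$ are independent, with densities
$$\big(1+c(T_i)G'\big)\,\varphi\cdot\big(1+O(n^{-9})\big).$$
When $|T_i|\le R$, this is within $O(n^{-8})$ of $q_{T_i}$ in total variation. All $|T_i|$ are at most $R$ except with probability $2/n$. This proves property 2.

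The same calculation with $c$ replaced by zero, and with $s$ drawn independently of the input, proves property 1. ∎

If $\pi$ is $\alpha$-robust over $\mathcal Q_\gamma$, the lemma gives
$$\Pi_1(\pi\circ\mathcal T\ge\delta)\ge1-\alpha-o(1),\qquad\Pi_0(\pi\circ\mathcal T\ge\delta)=M_0(\pi\ge\delta)+o(1).\tag{6}$$
A policy with a small margin would therefore distinguish $\Pi_0$ from $\Pi_1$.

### 8.5 Proof of Theorem 7.1

(1) For every $\eta$, the Kullback–Leibler divergence between $n$ examples from $N_{(t/\sqrt n,\eta)}$ and from $N_{(0,\eta)}$ is $t^2/2$. Apply robustness to the former, use Pinsker's inequality, and average over $\eta$.

(2) Take $L=1/\sqrt{\log n}$, $J=\lceil2\sqrt{n/k}\rceil$, $\omega_j=2\pi j/L$ and $\omega=\omega_{2J}$. Set
$$G(t)=\frac1J\sum_{j=J+1}^{2J}\cos\big(\omega_j(t-z)\big),\qquad\delta=\frac{r^{\max\{3/2,\,1+\gamma\}}}{\log^2n}.$$
Since $\omega\le C\sqrt{\log n}/r$, condition (4) holds. By (6), it suffices to show that $\chi^2(\Pi_1\|\Pi_0)\to0$.

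Let $U$ be the distance between two independent secrets. Multiply their likelihood ratios, and integrate first over $\theta$ and then over $(T,W)$. This gives
$$1+\chi^2(\Pi_1\|\Pi_0)=\mathbb E\big(1+\kappa(U)\big)^n,\qquad\kappa(u)=\frac{\mathbb Ec(T)^2}{2J^2}\sum_{j=J+1}^{2J}\omega_j^2e^{-\omega_j^2u^2/2}.$$

The function $\kappa$ is nonincreasing, and
$$n\kappa(0)\le Cn\delta^2J\log n\le Cd/\log^3n=o(k).$$
If $u^2\ge\sigma^2k$, then $\omega_j^2u^2/2\ge2\log n$ for every $j>J$. In that case $n\kappa(u)\le n^{-2}\cdot n\kappa(0)=o(1)$.

Finally, $U^2$ has the law of $2\sigma^2\chi_k^2$, and $\mathbb P(\chi^2_k<k/2)\le e^{-k/16}$. Therefore
$$1+\chi^2(\Pi_1\|\Pi_0)\le e^{o(1)}+e^{-k/16+o(k)}\to1 .\qquad∎$$

### 8.6 Proof of Theorem 7.2

Take
$$p=\lceil d^{\nu/2}\rceil,\quad\omega^2=\frac{16\pi p}{\sigma^2k},\quad L=\frac{2\pi}\omega,\quad G(t)=\cos\big(\omega(t-z)\big),\quad\delta=d^{-\nu}r^{1+\gamma}.$$
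Here $\omega$ is of order $\sqrt p/r$. For large $d$ we have $p<k$, $\omega\le n$ and $L\le1/\sqrt{\log n}$. Also
$$\delta\omega^{1+\gamma}\sqrt{\log n}\le Cd^{-\nu/2}\sqrt{\log n}\to0,$$
so (4) holds. We convert $n$ CLWE samples $(V_i,\phi_i)$ in dimension $p$ into samples from $\Pi_0$ or $\Pi_1$.

*Making the secret Gaussian.* Draw $\rho\ge0$ with $\rho^2\sim\omega^2\sigma^2\chi_k^2$. Except with probability $e^{-k/16}$, we have $\rho^2\ge8\pi p$, and we ignore the exceptional event.

Extend each $V_i$ to $V_i'\in\mathbb R^k$ with fresh standard normal coordinates. Add $\sqrt{\rho^2-8\pi p}$ times the last coordinate of $V_i'$ to $\phi_i$. Set $W_i=OV_i'$, for a single uniformly random orthogonal matrix $O$.

In the planted case we now have $\phi_i=-\omega s^TW_i+Z_i \pmod{2\pi}$, where $s$ has norm $\rho/\omega$ and an independent uniform direction. So the law of $s$ is within $o(1)$ of $N(0,\sigma^2I_k)$. Given $s$, the $W_i$ and $Z_i$ are independent and standard normal.

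*Shaping the noise.* Draw $T_i\sim N(0,1)$. Then draw an angle $\zeta_i$ with density
$$1-e^{1/2}\omega\,c(T_i)\sin\zeta$$
relative to the uniform law. This is a density because $\omega\sup|c|\to0$. Set
$$\theta_i=z+(\phi_i+\zeta_i)/\omega\pmod L .$$

In the planted case, $\omega(\theta_i+s^TW_i-z)=Z_i+\zeta_i\pmod{2\pi}$. Adding $Z_i$ multiplies the first Fourier mode by $e^{-1/2}$, so this angle has density $1-\omega c(T_i)\sin(\cdot)$. Equivalently, $\theta_i$ has density $1+c(T_i)G'(\theta+s^TW_i)$. The triples are thus within $o(1)$ of $\Pi_1$.

In the null case, the $\theta_i$ are uniform and independent of the features, so the triples are within $o(1)$ of $\Pi_0$.

*Conclusion.* These steps and the map $\mathcal T$ use only Gaussian sampling, linear algebra, and one-dimensional integration and sampling. They take time polynomial in $n$, and hence in $p$. The values of $d$ and $n$ can be supplied as advice.

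Accepting when $\pi\circ\mathcal T\ge\delta$ is therefore a polynomial-time test for CLWE. By (6), its advantage is at least
$$1-\alpha-M_0(\pi\ge\delta)-o(1).$$
Assumption H forces the advantage to tend to zero, which proves the theorem. ∎

## 9. Conclusion

For linear quantile models with $d\le n/\log^5n$, we determined the margin that a learned uncertainty set needs at a given feature vector. With only a second moment bound on the features, the optimal margin on Gaussian data is $n^{-1/2}+(d/n)^{3/4}$, up to logarithmic factors. Under the CLWE assumption, with $n$ polynomial in $d$, efficient methods need essentially $(d/n)^{1/2}$, and a set of good models attains this.

The exact logarithmic factors remain open, as do the rates for other losses and for nonlinear classes. Our lower bounds concern coverage at a specified feature vector, and do not address coverage that holds only on average over new features.
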